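\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{An Optimal Algorithm for Smooth Convex Optimization\\ with Imprecise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth convex function on $\reals^d$ from pairwise comparisons, which may be answered adversarially whenever the two values differ by at most $\Delta$. In high dimension, and with unit smoothness and radius, we show that $\tilde O(d/\sqrt\epsilon+d^2\Delta^2/\epsilon^4)$ comparisons give accuracy $\epsilon$ as long as $\Delta\lesssim\epsilon^{3/2}/\sqrt d$. The first term is the known complexity without errors. We prove that the second term is necessary, even with access to approximate function values, and that beyond this range of $\Delta$ no polynomial number of queries suffices. Thus errors destroy acceleration, at $\Delta\approx\epsilon^{7/4}/\sqrt d$, well before they make the problem intractable. The algorithm compares two identically distributed perturbations of its iterate, and is analyzed through concentration of measure.
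\end{abstract}

\section{Introduction}

Let $f:\reals^d\to\reals$ be convex with a $\beta$-Lipschitz gradient, and suppose it has a minimizer $x^*$ with $\norm{x^*}\le R$. We call such a function \emph{admissible}. The goal is to find an \emph{$\epsilon$-optimal} point, namely one with $f(x)-f(x^*)\le\epsilon$, and we write $A=\beta R^2/\epsilon$. The only access to $f$ is a \emph{$\Delta$-comparison oracle}. Given $x,x'$, it returns $s\in\{-1,1\}$ such that
\[
s=\mathrm{sign}(f(x)-f(x'))\qquad\text{whenever}\qquad |f(x)-f(x')|>\Delta .
\]
Otherwise the answer is arbitrary, and may depend on earlier queries. This is the usual model of a judge who cannot distinguish options of similar quality \cite{AFHN16,LGK24}. The errors are persistent, in that repeating a question need not help.

A stronger form of access is a \emph{$\Delta$-value oracle}, which returns a number within $\Delta/2$ of $f(x)$. The number may again depend on earlier queries, but is the same whenever $x$ is repeated. Two calls to it simulate a $\Delta$-comparison. Our upper bound uses comparisons, while our lower bounds allow values.

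The case $\Delta=0$ is now well understood. Following earlier work such as \cite{SKM21,ZL24,LGK24}, Richt\'arik and Mahran \cite{RM26} obtained the accelerated bound $O(d\sqrt A)$, and showed it to be optimal up to logarithmic factors for $32\le A\le d^2$. They list the optimal complexity under persistent errors as an open problem. Random errors, which can be averaged out, are treated in \cite{JNR12,CES26}. For value oracles, the largest tolerable adversarial error was found by Risteski and Li \cite{RL16} for Lipschitz functions (see also \cite{BLNR15}), and is studied in \cite{Log26} for highly smooth functions. We are not aware of an earlier result determining how the number of queries grows as $\Delta$ rises towards such a threshold.

We resolve this question for bounded adversarial errors. Ignoring logarithmic factors, the answer for $d\ge A$ is as follows:
\begin{itemize}
\item If $\Delta/\epsilon\le d^{-1/2}A^{-3/4}$, the errors cost nothing, and $d\sqrt A$ comparisons suffice.
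\item If $d^{-1/2}A^{-3/4}\le\Delta/\epsilon\le d^{-1/2}A^{-1/2}$, then $(dA\Delta/\epsilon)^2$ comparisons are necessary and sufficient. At the upper end this equals $dA$, so acceleration is lost entirely.
\item For larger $\Delta$, the number of queries is superpolynomial.
\end{itemize}

The algorithm builds on an idea of Shamir \cite{Sha17} for two-point bandit feedback. If two queries have the same distribution, their common mean cancels, and concentration of measure controls what remains. To see why this matters here, take $\beta=R=1$, and suppose that near the origin $f(x)=\epsilon x_1+\frac12\sum_{i\ge2}x_i^2$. The obvious way to probe the gradient is to draw $u\sim\Ncal(0,I)$ and ask for the sign of
\begin{equation}\label{eq:onesided}
f(x+\sigma u)-f(x).
\end{equation}
At $x=0$, this is $\sigma\epsilon u_1$ plus an offset of about $\sigma^2d/2$. The answer is almost always the same unless $\sigma\lesssim\epsilon/d$, and for such $\sigma$ an error of order $\epsilon^2/d$ erases the signal. We instead draw independent $u,u'$ and ask for the sign of
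\begin{equation}\label{eq:twosided}
f(x+\sigma u)-f(x+\sigma u').
\end{equation}
There is no offset now, and the fluctuations are only of order $\sigma^2\sqrt d$. This lets us take $\sigma$ as large as $\sqrt{\epsilon/d}$. (We use an independent pair, rather than the antipodal pair of \cite{Sha17}, because the difference of two independent copies must put some mass near zero.) The remaining fluctuations cause the second term in our bound. The main lower bound shows that a convex function can produce them at all scales at once, so that no choice of queries avoids them.

\section{Algorithm and Main Results}

By rescaling, it is enough to describe the method for $\beta=R=1$. Algorithm~\ref{alg:main} runs in phases, each of which halves the optimality gap. A phase couples a descent sequence with a projected gradient sequence, as in \cite{AO17}. Like the method of \cite{RM26}, it uses no gradient magnitudes. The \emph{winner} of a comparison is the point reported to have the smaller value, and $c_1,c_2$ are sufficiently large numerical constants.

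\begin{algorithm}
\caption{Accelerated Optimization with Imprecise Comparisons}\label{alg:main}
\begin{algorithmic}
\STATE Input: accuracy $\epsilon$, error bound $\Delta$, logarithmic factor $L$
\STATE Set $y=0$ and $M=\lceil c_1d\rceil$, and let $j_0\ge0$ be the least integer with $2^{j_0}\epsilon\ge1/4$
\FOR{$\gamma=2^{j_0}\epsilon,\ldots,2\epsilon,\epsilon$}
\STATE Set $r=\max\{\gamma^{3/4}/10,\;200\Delta\sqrt{dL}/\gamma\}$, \ $\sigma=r/\sqrt d$, \ $\tau=8r^2/\gamma$, \ $H=\lceil L/\tau\rceil$
\STATE Set $N=\lceil c_2(\gamma/r^2+r^2/\gamma^2)\rceil$ and $w_1=0$
\FOR{$t=1,\ldots,N$}
\STATE Up to $H$ times: if $y+\tau(w_t-y)$ wins against $y$, replace $y$ by it; otherwise stop
\STATE Set $y_t=y$ and $x_t=y_t+\tau(w_t-y_t)$
\STATE For $i=1,\ldots,M$, draw $u_i,u_i'\sim\Ncal(0,I)$ and get the answer $s_i$ for $(x_t+\sigma u_i,\,x_t+\sigma u_i')$
\STATE Set $\tilde g_t=\frac1{2M}\sum_is_i(u_i-u_i')$
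\STATE Let $w_{t+1}$ be the projection of $w_t-\tilde g_t/\sqrt N$ on the unit ball
\STATE Let $y$ be the winner between $y_t$ and $x_t-r\tilde g_t/\norm{\tilde g_t}$ (where $0/0=0$)
\ENDFOR
\STATE Let $y$ be the winner of a knockout tournament among $y_1,\ldots,y_N$
\ENDFOR
\STATE Return $y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a numerical constant $c$ with the following property. Let $A\ge2$, $p\in(0,1)$ and $L=\lceil c\log(dA/p)\rceil$, and suppose that:
\begin{enumerate}
\item $f$ is admissible.
\item $d\ge cL\sqrt A$.
\item $\Delta/\epsilon\le\frac1c\min\{(dAL)^{-1/2},(AL)^{-1}\}$.
\end{enumerate}
Then against any $\Delta$-comparison oracle, Algorithm~\ref{alg:main} makes
\[
O\left(d\sqrt A+L\,(dA\Delta/\epsilon)^2\right)
\]
comparisons. With probability at least $1-p$, its output is $\epsilon$-optimal and all its queries have norm at most $dR$.
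\end{theorem}

The next theorem shows that the second term cannot be improved, apart from logarithmic factors (which we have not tried to optimize).

\begin{theorem}\label{thm:lower}
There is a numerical constant $c$ with the following property. Let $A\ge c$, $\Delta/\epsilon\le d^{-1/2}$, $L=\lceil c\log(dA)\rceil$ and
\[
1\le n\le L^{-26}\min\left\{d^2,\,(dA\Delta/\epsilon)^2\right\}.
\]
For any randomized algorithm making $n$ queries of norm at most $dR$, there are an admissible $f$ and a $\Delta$-value oracle for which the output is $\epsilon$-optimal with probability less than $1/2$.
\end{theorem}

The range of $\Delta$ is also the right one when $d$ exceeds $A$. The proof of this fact adapts an idea of \cite{RL16} to smooth functions, and is deferred to the appendix.

\begin{theorem}\label{thm:threshold}
There is a numerical constant $c$ such that for $A\ge c$, any randomized algorithm which finds an $\epsilon$-optimal point with probability at least $1/2$, for every admissible $f$ and $\Delta$-value oracle, needs at least
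\[
\tfrac14\exp\left(\tfrac1c\min\left\{d/A,\;dA(\Delta/\epsilon)^2\right\}\right)-1
\]
queries.
\end{theorem}

For $d\ge AL$, the minimum in condition 3 is attained by its first term, and in that range $(dA\Delta/\epsilon)^2\le d^2$. Combining the theorems gives the three regimes described earlier.

\begin{corollary}
Let $A$ exceed a numerical constant and let $d\ge A\log^2d$. Consider algorithms whose queries have norm at most $dR$ and which succeed with probability at least $2/3$. For both oracles, the number of queries needed is
\begin{itemize}
\item $O(d\sqrt A)$ if $\Delta/\epsilon\le A^{-3/4}/\sqrt{d\log d}$;
\item $\tilde\Theta((dA\Delta/\epsilon)^2)$ if $A^{-3/4}/\sqrt{d\log d}\le\Delta/\epsilon\le c'/\sqrt{dA\log d}$, for a numerical constant $c'>0$;
\item $d^{\Omega(\log d)}$ if $\Delta/\epsilon\ge\log(d)/\sqrt{dA}$.
\end{itemize}
\end{corollary}

We make two remarks on scope. First, we do not reprove the optimality of the error-free term $d\sqrt A$, for which we refer to the comparison lower bound of \cite{RM26}. Second, in Theorem~\ref{thm:lower} the function is fixed in advance, but the oracle's errors depend on the past queries, as the model allows. We do not know whether errors fixed in advance are equally harmful. They do suffice for Theorem~\ref{thm:threshold}.

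\section{Proof of Theorem \ref{thm:upper}}

Let $\beta=R=1$. For $\sigma>0$, write $r=\sigma\sqrt d$ and $\hat f(x)=\E f(x+\sigma u)$, where $u\sim\Ncal(0,I)$. We use two standard facts \cite{BLM13}. The Poincar\'e inequality states that $\mathrm{Var}\,h(u)\le\E\norm{\nabla h(u)}^2$. Gaussian concentration states that if $h$ is $S$-Lipschitz, then $X=h(u)-\E h(u)$ is $S$-sub-Gaussian, meaning $\E e^{\lambda X}\le e^{\lambda^2S^2/2}$ for all $\lambda$. After two short lemmas we come to the main one, Lemma~\ref{lem:key}, which describes what a comparison as in Eq.~(\ref{eq:twosided}) measures.

\begin{lemma}\label{lem:smooth}
The function $\hat f$ is convex with a $1$-Lipschitz gradient, and $f\le\hat f\le f+r^2/2$. Moreover, $\mathrm{Var}\,f(x+\sigma u)\le\sigma^2(\norm{\nabla\hat f(x)}^2+r^2)$.
\end{lemma}
\begin{proof}
The first claims follow by averaging, Jensen's inequality and smoothness. Since $\nabla\hat f(x)$ is the mean of $\nabla f(x+\sigma u)$, we have
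$\E\norm{\nabla f(x+\sigma u)-\nabla\hat f(x)}^2\le\E\norm{\nabla f(x+\sigma u)-\nabla f(x)}^2\le r^2$.
Now apply the Poincar\'e inequality.
\end{proof}

\begin{lemma}\label{lem:cond}
If $X$ is $S$-sub-Gaussian and $\Pr(E)=q>0$, then $\E[\,|X|\mid E]\le S\sqrt{2\log(2/q)}$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\exp(\lambda\E[|X|\mid E])\le(2/q)e^{\lambda^2S^2/2}$. Optimize over $\lambda>0$.
\end{proof}

\begin{lemma}\label{lem:key}
Suppose $0<\Delta\le\sigma r$. Let $u,u'\sim\Ncal(0,I)$ be independent, let $D=f(x+\sigma u)-f(x+\sigma u')$, and let $s$ be the oracle's answer for this pair. Put $q=\Pr(|D|\le\Delta)$ and $\mu=q\sigma/\Delta$. Then
\[
\E\left[\tfrac s2(u-u')\right]=\mu\left(\nabla\hat f(x)+e\right),
\]
where
\[
\norm e\le2\left(\sigma+\frac\Delta\sigma\right)\sqrt{\log\frac2q}
\qquad\text{and}\qquad
\mu\ge\frac1{10(\norm{\nabla\hat f(x)}+r)} .
\]
\end{lemma}
\begin{proof}
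Let $E=\{|D|\le\Delta\}$, and let $\bar s$ be $D/\Delta$ clipped to $[-1,1]$. Gaussian integration by parts, and the symmetry between $u$ and $u'$, give
\[
\E\left[\tfrac{\bar s}2(u-u')\right]=\frac{\sigma}{2\Delta}\E\left[\mathbf 1_E\left(\nabla f(x+\sigma u)+\nabla f(x+\sigma u')\right)\right]=\mu\,\E[\nabla f(x+\sigma u)\mid E].
\]
Fix a unit vector $v$. The function $u\mapsto\inner{\nabla f(x+\sigma u),v}$ is $\sigma$-Lipschitz, with mean $\inner{\nabla\hat f(x),v}$. By Lemma~\ref{lem:cond}, conditioning on $E$ moves its mean by at most $2\sigma\sqrt{\log(2/q)}$. Next, $|s-\bar s|\le2\cdot\mathbf 1_E$ and $\inner{u-u',v}/2\sim\Ncal(0,1/2)$. By Lemma~\ref{lem:cond} again,
\[
\left|\E\left[\tfrac{s-\bar s}2\inner{u-u',v}\right]\right|\le2q\sqrt{\log(2/q)}=\mu\cdot\frac{2\Delta}\sigma\sqrt{\log(2/q)}.
\]
This proves the bound on $e$.

Now let $S=\sigma(\norm{\nabla\hat f(x)}+r)\ge\Delta$. By Lemma~\ref{lem:smooth} and Chebyshev's inequality, $f(x+\sigma u)$ falls in a fixed interval of length $4S$ with probability at least $3/4$. Cut this interval into $k\le5S/\Delta$ pieces of length at most $\Delta$. By Cauchy-Schwarz, two independent copies fall in the same piece with probability at least $(3/4)^2/k$. Hence $q\ge\Delta/(10S)$.
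\end{proof}

We turn to the theorem. Since $f(0)-f(x^*)\le1/2$, it suffices to show that a phase which starts with gap at most $2\gamma$ ends with gap at most $\gamma$. Fix a phase. By the choice of $r$, the error bound is at most $\gamma\sigma/(200\sqrt L)$. An oracle remains valid when its error bound is increased, so within the phase we let $\Delta$ denote this larger number. Conditions 2 and 3 give
\begin{equation}\label{eq:params}
r^2\le\frac\gamma{100},\qquad\sigma\le\frac\gamma{200\sqrt L},\qquad H\le\frac{25L}{\sqrt\gamma}\le d,\qquad\frac{(H+1)\Delta}{r^2}\le2\gamma^{-1/4}\sqrt{\frac Ld}\le1,
\end{equation}
where the last two bounds use $r\ge\gamma^{3/4}/10$. Each iteration increases $\max\{\norm y,1\}$ by at most $r$, and $Nr=O(\gamma^{-1/2})$. Summing over the phases, all iterates have norm $O(\sqrt A)$, which is at most $d/2$.

Let $G_t=\norm{\nabla\hat f(x_t)}\le d$. Lemma~\ref{lem:key} applies to each sample conditionally on the past. The factor $\mu$ does not depend on the oracle, and the lower bound on it implies $\log(2/q)\le L$. Therefore
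\begin{equation}\label{eq:grad}
\tilde g_t=\mu_t(\nabla\hat f(x_t)+e_t)+\xi_t,\qquad\norm{e_t}\le\frac\gamma{50},\qquad\mu_t\ge\frac1{10(G_t+r)},
\end{equation}
where $\xi_t$ is an average of $M$ martingale differences. For a unit vector $v$, we have $|\inner{\frac s2(u-u'),v}|\le|\inner{u-u',v}|/2$. So the conditional mean of each sample has norm at most $0.6$, and the differences are $O(1)$-sub-Gaussian in every direction. Also, $\gamma/r\ge200\sqrt{L/d}$ by Eq.~(\ref{eq:params}). Take $c_1$ large, and apply the sub-Gaussian tail bound to the direction $w_t-x^*$ and to a $\frac12$-net of the sphere of size $5^d$. With probability at least $1-3e^{-L}$,
\begin{equation}\label{eq:noise}
\norm{\xi_t}\le\frac1{100},\qquad\norm{\tilde g_t}\le1,\qquad|\inner{\xi_t,w_t-x^*}|\le\frac\gamma{3360r}.
\end{equation}
There are $O(A)$ iterations in all. With probability at least $1-p$, Eq.~(\ref{eq:noise}) therefore holds in all of them, and every Gaussian sample has norm at most $2\sqrt d$, so that all queries have norm at most $d$. We assume this from now on.

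Suppose for contradiction that $f(y_t)-f(x^*)\ge\gamma/2$ for all $t$. If the search defining $y_t$ stops at a lost comparison, then $f(x_t)\ge f(y_t)-\Delta$. If it runs for all $H$ steps, then $\norm{w_t-y_t}\le de^{-L}$, and the same inequality holds because $d^2e^{-L}\le\Delta$. In both cases, Lemma~\ref{lem:smooth} gives
\[
I_t:=\hat f(x_t)-\hat f(y_t)\ge-r^2 .
\]
Since $w_t-x_t=\frac{1-\tau}\tau(x_t-y_t)$, convexity gives $\inner{\nabla\hat f(x_t),w_t-x^*}\ge\hat f(y_t)-\hat f(x^*)+I_t/\tau$. Using $\hat f(y_t)-\hat f(x^*)\ge\gamma/2-r^2/2$, $r^2/\tau=\gamma/8$ and $\norm{w_t-x^*}\le2$, we obtain
\[
P_t:=\mu_t\inner{\nabla\hat f(x_t)+e_t,w_t-x^*}\ge\mu_t\left(\frac\gamma4+\frac{\max\{I_t,0\}}\tau\right)\ge0 .
\]
Each iteration falls into one of three cases.
\begin{enumerate}
\item $G_t\le20r$. Then $\mu_t\ge1/(210r)$, so $P_t\ge\gamma/(840r)$.
\item $G_t>20r$ and $I_t\ge rG_t/4$. Then $\mu_t\ge1/(11G_t)$, so $P_t\ge r/(44\tau)\ge\gamma/(840r)$.
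\item $G_t>20r$ and $I_t<rG_t/4$. Then $\mu_tG_t\ge1/11$ and $\norm{e_t}\le G_t/100$. Hence $\norm{\tilde g_t-\mu_t\nabla\hat f(x_t)}\le\mu_tG_t/4$, and $\inner{\nabla\hat f(x_t),\tilde g_t}\ge G_t\norm{\tilde g_t}/2$. The point $x^+=x_t-r\tilde g_t/\norm{\tilde g_t}$ thus satisfies
\[
f(x^+)\le\hat f(x^+)\le\hat f(x_t)-\frac{rG_t}2+\frac{r^2}2\le\hat f(y_t)-\frac{rG_t}4+\frac{r^2}2\le f(y_t)-4r^2 .
\]
\end{enumerate}
Within one iteration, wrong answers raise $f(y)$ by at most $(H+1)\Delta\le r^2$. So $f(y)$ drops by at least $3r^2$ in case 3, and rises by at most $r^2$ otherwise. If case 3 occurs $N_3$ times, then $3N_3r^2-(N-N_3)r^2\le2\gamma$. For $c_2\ge2$ this gives $N_3\le N/2$. Together with Eqs.~(\ref{eq:grad}) and~(\ref{eq:noise}),
\[
\sum_{t=1}^N\inner{\tilde g_t,w_t-x^*}\ge\frac N2\cdot\frac\gamma{840r}-\frac{N\gamma}{3360r}=\frac{N\gamma}{3360r}.
\]
On the other hand, summing $\norm{w_{t+1}-x^*}^2\le\norm{w_t-x^*}^2-\frac2{\sqrt N}\inner{\tilde g_t,w_t-x^*}+\frac1N$ shows that the left side is at most $\sqrt N$. This is a contradiction once $c_2>3360^2$.

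Hence some $y_t$ has gap below $\gamma/2$. The tournament loses at most $\Delta\lceil\log_2N\rceil\le\gamma/2$, so the phase ends with gap at most $\gamma$. It uses $O(dN)$ comparisons, which in terms of the original $\Delta$ is $O(d/\sqrt\gamma+Ld^2\Delta^2/\gamma^4)$. Summing over the phases completes the proof.

\section{Proof of Theorem \ref{thm:lower}}

We hide a linear signal along a random subspace, a device related to the construction of Rajaraman and Han \cite{RH26} for stochastic bandits. In the transversal directions we add a smooth Gaussian field, which masks the signal at every scale above some $r$. The oracle's errors conceal it at smaller scales.

Rescale so that $\beta=16$ and $R=8$. Let $c_0$ denote numerical constants which do not depend on $c$ and may change between occurrences. Set
\[
m=\lfloor d/2\rfloor,\qquad\alpha=16\epsilon\le1,\qquad B=32d,\qquad r=\frac{\Delta\sqrt m}{500\alpha\sqrt L}\le1,\qquad\rho_i=2Be^{-i/L},
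\]
and let $K$ be the least index with $\rho_K\le r$. The assumption on $n$ implies $d\ge L^{13}$ and $\Delta/\epsilon\ge1/(dA)$. So for $c$ large, we have $K\le L^2$ and $\rho_K\ge r/3$.

\paragraph{The function.}
The field is a smooth, multi-scale version of random binning features \cite{RR07}. Let $\psi$ be the convolution of $\mathbf 1_{[0,1]}$ with a smooth bump of width $L^{-2}$. It is positive exactly on $(0,1+L^{-2})$, its integer translates sum to $1$, and $|\psi^{(k)}|\le c_0L^{2k}$ for $k\le3$. Let $\omega=(g_l,\theta_l)_{l\le K}$ consist of independent variables $g_l\sim\Ncal(0,I_m)$ and $\theta_l$ uniform on $[0,1]$. A \emph{node} of depth $|J|=i$ is a sequence $J=(j_1,\ldots,j_i)\in\mathbb Z^i$, and its parent $J^-$ is obtained by deleting $j_i$. For $z\in\reals^m$, define
\[
\psi_J(z,\omega)=\prod_{l=1}^{|J|}\psi\left(\inner{g_l,z}/\rho_l+\theta_l-j_l\right).
\]
The root has $\psi_J=1$, and each $\psi_J$ is the sum of the functions of its children. We say that $z$ \emph{visits} $J$ if $\psi_J(z,\omega)>0$. Conditionally on the $g_l$, the expected number of nodes of a given depth visited by $z$ is at most $(1+L^{-2})^K\le3$.

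Let $\Hcal$ be the Hilbert space of families $(\phi_J(\omega))_{1\le|J|\le K}$ with squared norm $\E_\omega\sum_J\phi_J^2$. Let $\xi$ be a standard Gaussian process on $\Hcal$, so that $\xi$ is linear and $\xi(\phi)\sim\Ncal(0,\norm\phi^2)$. Define
\[
h_i=\frac{\rho_i\min\{\rho_i,1\}}{L^{11}\sqrt m},\qquad\Gamma(z)=\left(h_{|J|}\psi_J(z,\cdot)\right)_J\in\Hcal,\qquad\Phi(z)=\xi(\Gamma(z)).
\]
As $\Gamma$ is smooth, $\Phi$ has a smooth version whose derivatives are obtained by differentiating $\Gamma$ \cite{AT07}. Note that $\omega$ is only a variable of integration, and is not part of the instance.

Independently of $\xi$, draw $W\in\reals^{m\times m}$ and $v\in\reals^m$ with i.i.d.\ $\Ncal(0,1/m)$ entries. Write $x=(a,b)$ with $a,b\in\reals^m$, ignoring one coordinate if $d$ is odd. The function is
\[
f(x)=\frac\alpha2\norm a^2+\alpha\inner{v,a}+\frac12\norm z^2+\chi(z)\Phi(z),\qquad z=b-Wa .
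\]
Here $\chi$ is a smooth cutoff, equal to $1$ for $\norm z\le B$ and to $0$ for $\norm z\ge2B$, with $\norm{\nabla^k\chi}\le c_0B^{-k}$ for $k\le2$.

\begin{lemma}\label{lem:adm}
With probability at least $0.97$, the following hold: $\norm W\le3$, $f$ is admissible, $|f(x)|\le c_0d^2$ for $\norm x\le8d$, and $f(x)-\min f\ge\frac\alpha2\norm{a+v}^2$ for all $x$.
\end{lemma}
\begin{proof}
Write $\Phi=\sum_ih_i\Phi_i$ according to depth. For $|J|=i$, $k\le3$ and unit vectors $u_1,\ldots,u_k$, the derivative $\partial_{u_1}\cdots\partial_{u_k}\psi_J$ vanishes unless $z$ visits $J$. Its absolute value is at most $c_0\prod_{j\le k}(L^2\sum_{l\le i}|\inner{g_l,u_j}|/\rho_i)$. Hence the corresponding derivative of $\Phi_i$ has standard deviation at most $c_0(L^4/\rho_i)^k$.

For $k\le2$, consider the Gaussian process $\partial_u^k\Phi_i(z)$, indexed by $\norm u=1$ and $\norm z\le2B$. By the above, its increments have standard deviation at most $c_0(L^4/\rho_i)^k(\norm{u-u'}+L^4\norm{z-z'}/\rho_i)$. Dudley's entropy bound \cite{BLM13} then gives
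\[
\E\sup_{\norm z\le2B}\norm{\nabla^k\Phi_i(z)}\le c_0(L^4/\rho_i)^k\sqrt{mL}.
\]
Multiply by $h_i$ and sum over the $K\le L^2$ depths. The expected suprema of $|\Phi|/B$, $\norm{\nabla\Phi}$ and $\norm{\nabla^2\Phi}$ are all at most $c_0/\sqrt L$. By Markov's inequality, with probability at least $0.99$ we have $|\chi\Phi|\le B$, $\norm{\nabla(\chi\Phi)}\le1/2$ and $\norm{\nabla^2(\chi\Phi)}\le1/2$ everywhere.

Moreover, $\norm W\le3$ and $\norm v\le2$ except with probability $2e^{-m/2}$. On these events, $\frac12\norm z^2+\chi\Phi$ has Hessian between $\frac12I$ and $\frac32I$, and its minimizer $z^*$ has norm at most $1/2$. So $f$ is convex, its Hessian has norm at most $1+\frac32\cdot10=16$, and it is minimized at $(-v,z^*-Wv)$, which has norm at most $8$. The remaining claims are immediate from the definition of $f$.
\end{proof}

\paragraph{The oracle.}
We first describe an idealized oracle, which is defined whenever $\norm W\le3$. Repeated queries are answered from memory, so assume that the queries $x_t=(a_t,b_t)$ are distinct. Let $z_t=b_t-Wa_t$, and note that $\norm{z_t}\le B$. The oracle maintains a subspace $U\subseteq\reals^m$, initially $\{0\}$, and $\Pi$ denotes the projection on $U^\perp$. On query $t$ it proceeds as follows.
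\begin{enumerate}
\item While some $s<t$ satisfies $\norm{z_t-z_s}<\frac15\norm{\Pi(a_t-a_s)}$, it adds $a_t-a_s$ to $U$. Call the results $U_t$ and $\Pi_t$. Then
\begin{equation}\label{eq:lip}
\norm{\Pi_t(a_s-a_{s'})}\le5\norm{z_s-z_{s'}}\qquad\text{for all }s,s'\le t .
\end{equation}
\item For each $\omega$ and each node $J$ visited so far, let $a_J(\omega)=a_s$, where $z_s$ is the first visitor of $J$. For the root, let $a_J=0$ instead. The oracle computes
\[
\tilde a_t=\E_\omega\sum_{|J|=K}\psi_J(z_t,\omega)\,a_J(\omega).
\]
\item It records the projection of $v$ on $U_t$, and the number $O_t=\alpha\inner{v,\tilde a_t}+\Phi(z_t)$. Let $\Fcal_t$ be generated by $W$, the algorithm's random seed and all records so far, and let $v_t=\E[v\mid\Fcal_t]$.
\item It computes
\[
V_t=\tfrac\alpha2\norm{a_t}^2+\tfrac12\norm{z_t}^2+O_t+\alpha\inner{v_t,a_t-\tilde a_t},
\]
rounds $V_t$ to the nearest multiple of $\Delta/2$, clips it to the range for $f$ given in Lemma~\ref{lem:adm}, and returns the result.
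\end{enumerate}
The answer is $\Fcal_t$-measurable and takes at most $e^L$ values. The records are linear functionals of the Gaussian pair $(v,\xi)$, and the functionals used at time $t$ are determined by $\Fcal_{t-1}$. By induction, the law of $v$ given $\Fcal_t$ is Gaussian, and is the same as if these functionals had been fixed in advance. In particular, $v_t$ can be computed without knowing the algorithm. The conditional covariance is at most $I/m$, and it vanishes on $U_t$.

The next lemma says that the algorithm finds few directions along which $z$ is nearly constant.

\begin{lemma}\label{lem:flat}
The probability that $\dim U_n>m/2$ is at most $0.01$.
\end{lemma}
\begin{proof}
Fix the algorithm's seed. The queries are determined by the answers, so they form one of at most $e^{Ln}$ sequences, and this collection does not depend on $W$. Fix one such sequence, and a list of $k=\lfloor m/2\rfloor+1$ pairs $(t,s)$. We bound the probability, over $W$, that these pairs produce the first $k$ additions to $U$.

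Given the list, the successive subspaces are deterministic. At each addition, $u=\Pi(a_t-a_s)$ is nonzero and orthogonal to the current subspace. Thus $Wu\sim\Ncal(0,\norm u^2I/m)$ is independent of the restriction of $W$ to that subspace. This restriction determines both the earlier events and the vector $z_t-z_s+Wu$. A ball of radius $\norm u/5$ has probability at most $(\sqrt e/5)^m\le e^{-m}$ under the law of $Wu$. So the whole list has probability at most $e^{-mk}$. A union bound gives $e^{Ln}n^{2k}e^{-mk}\le\exp(Ln-m^2/4)\le0.01$.
\end{proof}

The last lemma shows that $\tilde a_t$ is close to $a_t$, and that the signal $\inner{v,\tilde a_t}$ can be absorbed by a small shift of the field.

\begin{lemma}\label{lem:absorb}
For every run, $\norm{\Pi_t(a_t-\tilde a_t)}\le61r$ for all $t$. Moreover, there is a linear map $C:\reals^m\to\Hcal$, determined by $W$ and the queries, such that
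\[
\inner{u,\tilde a_t}=\inner{Cu,\Gamma(z_t)}_\Hcal\quad\text{for all }u\text{ and }t,\qquad\norm{C\Pi_n}_{\mathrm{HS}}^2\le c_0nmL^{24}/r^2,
\]
where $\norm\cdot_{\mathrm{HS}}$ is the Hilbert-Schmidt norm.
\end{lemma}
\begin{proof}
If $z_s$ and $z_{s'}$ visit a common node of depth $i$, then $|\inner{g_l,z_s-z_{s'}}|\le2\rho_l$ for all $l\le i$. Call $(g_l)_l$ \emph{bad} if these inequalities hold for some $i$ and some pair with $\norm{z_s-z_{s'}}>12\rho_i$. No such pair exists for $i<L$, since then $12\rho_i\ge2B$. For $i\ge L$, the last $L$ indices $l\le i$ have $\rho_l\le e\rho_i$. Each of them satisfies its inequality independently, with probability at most $4e/(12\sqrt{2\pi})<1/e$. Therefore
\[
\Pr\nolimits_\omega(\text{bad})\le n^2Ke^{-L}\le(r/8d)^2 .
\]
Outside the bad event, Eq.~(\ref{eq:lip}) shows that visitors $s,s'\le t$ of a common node of depth $i$ satisfy $\norm{\Pi_t(a_s-a_{s'})}\le60\rho_i$. On the bad event we use the trivial bound $16d$. Since $\tilde a_t$ is an average of visitors of depth-$K$ nodes visited by $z_t$, the first claim follows.

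Because each $\psi_J$ is the sum over its children, we can telescope:
\[
\tilde a_t=\E_\omega\sum_{1\le|J|\le K}\psi_J(z_t,\omega)\,(a_J-a_{J^-}).
\]
Define $(Cu)_J(\omega)=\inner{u,a_J-a_{J^-}}/h_{|J|}$ if $J$ is visited during the run, and $(Cu)_J(\omega)=0$ otherwise. Later queries never change a first visitor, so the required identity holds for all $t$.

For $|J|=i\ge2$, both $a_J$ and $a_{J^-}$ come from visitors of $J^-$. Hence $\norm{\Pi_n(a_J-a_{J^-})}\le c_0\rho_i$ outside the bad event. For $i=1$ the same holds because $\norm{a_J}\le8d$. Conditionally on the $g_l$, the expected number of visited nodes at each depth is at most $3n$. Thus
\[
\norm{C\Pi_n}_{\mathrm{HS}}^2\le\sum_{i=1}^K3n\,\frac{c_0\rho_i^2+(16d)^2(r/8d)^2}{h_i^2}\le\sum_{i=1}^K\frac{c_0nmL^{22}}{\min\{\rho_i,1\}^2}\le\frac{c_0nmL^{24}}{r^2}.\qedhere
\]
\end{proof}

It remains to check that the answers are accurate and that they reveal little about $v$. For accuracy, note that $V_t-f(x_t)=\alpha\inner{v_t-v,a_t-\tilde a_t}$. Given $\Fcal_t$, this is a centered Gaussian. By Lemma~\ref{lem:absorb}, its standard deviation is at most $61\alpha r/\sqrt m\le\Delta/(8\sqrt L)$. So except with probability $2ne^{-2L}\le0.01$, we have $|V_t-f(x_t)|\le\Delta/4$ for all $t$. On the event of Lemma~\ref{lem:adm}, all answers are then within $\Delta/2$ of the truth.

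Next, let $\Sigma$ be the covariance of $v$ given $\Fcal_n$. To bound it, we may treat the realized functionals as fixed. By Lemma~\ref{lem:absorb}, $O_t=\alpha\inner{Cv,\Gamma(z_t)}_\Hcal+\xi(\Gamma(z_t))$. Hence all records are functions of the projection of $v$ on $U_n$ and of the process $\xi+\alpha C\Pi_nv$. Observing these in full leaves $\Pi_nv$ with precision matrix $mI+\alpha^2\Pi_nC^*C\Pi_n$ on $U_n^\perp$, and observing less can only increase the covariance. With $k=\dim U_n^\perp$, the inequality between harmonic and arithmetic means gives
\[
\mathrm{tr}\,\Sigma\ge\frac{k^2}{mk+\alpha^2\norm{C\Pi_n}_{\mathrm{HS}}^2}.
\]
By Lemma~\ref{lem:absorb} and the assumption on $n$,
\[
\alpha^2\norm{C\Pi_n}_{\mathrm{HS}}^2\le\frac{c_0nL^{25}\alpha^4}{\Delta^2}\le\frac{m^2}2 .
\]
On the event of Lemma~\ref{lem:flat} we have $k\ge m/2$, and so $\mathrm{tr}\,\Sigma\ge1/4$.

The output $(a,b)$ is $\Fcal_n$-measurable. Given $\Fcal_n$, the variable $\norm{a+v}^2$ has a mean $\nu\ge\mathrm{tr}\,\Sigma\ge1/4$, and variance at most $4\nu/m$ because $\Sigma\preceq I/m$. By Chebyshev's inequality, it exceeds $1/8$ except with probability $64/m\le0.01$. Lemma~\ref{lem:adm} then shows that the gap exceeds $\alpha/16=\epsilon$.

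Altogether, with probability at least $0.9$, the function is admissible, all answers are accurate, and the algorithm fails. To obtain a genuine $\Delta$-value oracle, follow the idealized one, but return exact values at new points from the first time an answer would be inaccurate. This changes nothing on the event just described. By averaging, there is a fixed $(W,v,\Phi)$ with $f$ admissible for which the algorithm fails with probability at least $0.9$.

\appendix
\section{Proof of Theorem \ref{thm:threshold}}

Rescale so that $\beta=1$ and $R=2$. Let $\alpha=3\epsilon\le1/15$, $\kappa=\sqrt\alpha$ and $\theta=\min\{\kappa,\Delta/(14\alpha\kappa)\}$. For a unit vector $v$, let $Y_v=\{y:\norm y\le\kappa,\ |\inner{v,y}|\le\kappa\theta\}$, and let $f_v$ be the Moreau envelope of
\[
g_v(x)=\max\Big\{\alpha\inner{v,x},\ \max_{y\in Y_v}\inner{y,x}-2\alpha\Big\}.
\]
Then $f_v$ is convex with a $1$-Lipschitz gradient, and it has the same minimizers and minimum as $g_v$. We have $\max_{y\in Y_v}\inner{y,x}\ge\kappa\theta|\inner{v,x}|$, with equality when $x$ is a multiple of $v$. So the minimum is attained at $-tv$, where $t=2\alpha/(\alpha+\kappa\theta)\in[1,2]$, and equals $-\alpha t\le-\alpha$. In particular, $f_v$ is admissible.

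By conjugate duality, $f_v(x)$ is the maximum of $\inner{w,x}-2\lambda\alpha-\norm w^2/2$ over $w=(1-\lambda)\alpha v+\lambda y$, with $\lambda\in[0,1]$ and $y\in Y_v$. Expanding,
\begin{align*}
f_v(x)&=\max_{\lambda\in[0,1],\,y\in Y_v}\left\{Q(\lambda,y)+(1-\lambda)\alpha\inner{v,x-\lambda y}\right\},\\
Q(\lambda,y)&=\lambda\inner{y,x}-2\lambda\alpha-\tfrac12\lambda^2\norm y^2-\tfrac12(1-\lambda)^2\alpha^2 .
\end{align*}
Let $f_0(x)$ be the maximum of $Q$ over $\lambda\in[0,1]$ and $\norm y\le\kappa$. This function does not depend on $v$, and $f_0\ge-\alpha^2/2$.

Call $x$ \emph{typical} if $|\inner{v,x}|\le\theta\norm x$. We claim that $|f_v(x)-f_0(x)|\le7\alpha\kappa\theta$ at typical points. The maximum defining $f_0(x)$ is attained at a multiple $y$ of $x$, and this $y$ lies in $Y_v$. The additional term in $f_v$ is at most $(1-\lambda)\alpha\theta(\norm x+\kappa)$ in absolute value, which proves the claim for $\norm x\le6\kappa$. For $\norm x>6\kappa$, we have
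\[
Q(1,\kappa x/\norm x)-Q(\lambda,y)\ge(1-\lambda)(\kappa\norm x-3\alpha)\ge(1-\lambda)\kappa\norm x/2 .
\]
This dominates the additional term, so both maxima are attained at $\lambda=1$, and $f_v(x)=f_0(x)$.

Since $7\alpha\kappa\theta\le\Delta/2$, returning $f_0(x)$ at typical points and $f_v(x)$ elsewhere defines a $\Delta$-value oracle. A typical point has $f_v(x)\ge-\alpha^2/2-7\alpha^2\ge-\alpha/2$, and so is not $\epsilon$-optimal.

Now draw $v$ uniformly from the sphere, and consider the $n$ queries and the output of the algorithm when it is run on $f_0$. These points are independent of $v$, so all of them are typical except with probability $2(n+1)e^{-d\theta^2/2}$. In that case the run on the actual oracle is identical, and the algorithm fails. Success with probability $1/2$ therefore requires $n+1\ge\frac14e^{d\theta^2/2}$. Substituting the value of $\theta$ gives the stated bound.

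\end{document}
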